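# Latency-Optimal Client Scheduling for Federated Learning with Logarithmic Fairness Backlog

Claude

*Autonomous unpublished manuscript*

**Abstract.** A round of synchronous federated learning (FL) lasts as long as its slowest client, and participation quotas keep slow clients from being ignored. Quotas are usually enforced with virtual queues, whose known bounds diverge as the latency approaches its optimum. We ask how much backlog optimal latency actually requires. Suppose that $K$ always-available clients with arbitrary feasible quotas share $N$ channels, and that a round costs the largest mean latency among its clients. We show that the worst-case answer is $\Theta(\log N)$, independently of $K$. More generally, coming within $\varepsilon$ of the optimum takes backlog $\Theta(1+\log\min\{N,1/\varepsilon\})$. The lower bound comes from irregularities of distribution, and it holds for known deterministic latencies and for the backlog averaged over clients and time. For unknown latencies, we give a bandit algorithm with regret $O(K\sqrt T+\sqrt{KT\ln T})$ whose queues never exceed $16\log_2N+70$. Finally, if a round costs the expected maximum of independent random latencies, the required backlog jumps to $\Omega(\sqrt N)$.

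**Index Terms.** Federated learning, client scheduling, fairness, virtual queues, multi-armed bandit, discrepancy.

## I. Introduction

In wireless FL, an access point (AP) can serve only a few of its clients in each round, and it must wait for all of them before aggregating. Always choosing the fastest clients shortens training but leaves most of the data unused. Xia et al. [1] therefore minimize latency subject to a quota $c_k$, the fraction of rounds in which client $k$ must take part. Following Li, Liu and Ji [2], they track each quota with a virtual queue.

The backlog of this queue is the largest shortfall of the client over any window ending at the present round. It thus measures short-term fairness, which a long-run quota does not control. Short-term fairness is a design goal in its own right [3], and the regularity of participation over windows enters FL convergence bounds [4].

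Earlier work on this backlog falls into two groups. The first uses the drift-plus-penalty method [5]. It includes [1], [2], and Huang et al. [6], who apply the method directly to the maximum latency. A control parameter trades cost against queue length, and the queue bound diverges as the cost gap vanishes. In [1], for example, the tuning for $\tilde O(\sqrt T)$ regret gives a bound of order $N\sqrt T$ divided by the slack in the quotas. Refinements of the method reduce the growth to a polylogarithm of the inverse gap, with instance-dependent constants [7].

The second group obtains constant backlog when it does not matter which clients share a round. Examples are chairman assignment [8], [9], proportionate-fair scheduling [10], and single-play bandits with anytime quotas [11]. Latency, however, does depend on who shares a round. Slow clients should be served together, and so their service times cannot be spread out independently.

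This work determines the price of that coupling. Generic rounding of the optimal stationary policy gives backlog $O(K)$. We know of no earlier bound independent of $K$, and of no growing lower bound for deterministic latencies. The contributions are as follows.

- Any finite schedule can be rearranged, with the same participation counts and no more latency, so that every client stays within $O(\log N)$ of perfectly even service. The main tool is an ordering lemma for intervals of bounded overlap.
- We give an algorithm based on confidence bounds that has $\tilde O(\sqrt T)$ regret and backlog $O(\log N)$ on every sample path. It needs no slack in the quotas.
- We prove a matching lower bound, and we determine the required backlog for every latency tolerance $\varepsilon$ up to universal constants.
- We separate three round costs that all appear in [1]. The sum of the mean latencies needs constant backlog, the maximum of the means needs $\Theta(\log N)$, and the mean of the maximum needs $\Omega(\sqrt N)$.

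Section II states the model. Section III treats the maximum of the means, and Section IV treats the mean of the maximum. Section V concludes, and the longer proofs are in the appendices.

## II. System Model and Problem Formulation

There are $K$ clients and $N<K$ channels. In round $t$ the AP selects a set $\mathcal S(t)$ of exactly $N$ clients. Let $b_k(t)$ indicate whether $k\in\mathcal S(t)$, and let $z_k(t)=\sum_{s\le t}b_k(s)$. We assume that all clients are always available, so that any backlog is caused by the schedule rather than by outages.

### A. Training Latency

The normalized latency of client $k$ is $\tau_k(t)\in[0,1]$, with mean $\theta_k$. The latency vectors are i.i.d. over rounds. The AP observes $\tau_k(t)$ only after selecting $k$. We consider three costs of a set $\mathcal S$:

$$
C_{\rm sum}(\mathcal S)=\frac1N\sum_{k\in\mathcal S}\theta_k,\qquad
C_{\max}(\mathcal S)=\max_{k\in\mathcal S}\theta_k,\qquad
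C_{\exp}(\mathcal S)=\mathbb E\max_{k\in\mathcal S}\tau_k(t).
$$

The selection rule of [1] is additive, like $C_{\rm sum}$. Its benchmark linear program uses the reward $1-C_{\max}$. The expected duration of a round is $C_{\exp}$, which equals $C_{\max}$ when latencies are deterministic.

Under quotas these costs are not interchangeable. Take $N=2$, $\theta=(1,1,0,0)$ and all quotas $1/2$. Every fair schedule has the same average $C_{\rm sum}$. Yet the average $C_{\max}$ is $1/2$ if equal clients are paired, and $1$ if unequal clients are paired. In particular, the bound of a difference of minima by a difference of sums in [1, App. D] does not hold in general, and we do not use it.

### B. Fairness Constraint

The quotas satisfy $c_k\in[0,1]$ and $\sum_kc_k\le N$. The virtual queues are

$$
D_k(1)=0,\qquad D_k(t+1)=[D_k(t)+c_k-b_k(t)]^+ .
$$

Unrolling the recursion gives

$$
D_k(t+1)=\max_{0\le s\le t}\big[c_k(t-s)-z_k(t)+z_k(s)\big].\tag{1}
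$$

A policy has *backlog at most $B$* if $D_k(t)\le B$ almost surely for all $k$ and $t$. By (1), this means that every window of $\ell$ rounds serves client $k$ at least $c_k\ell-B$ times. The *mean backlog* is the smaller quantity

$$
\limsup_{T\to\infty}\frac1{KT}\sum_{t\le T}\sum_k\mathbb E D_k(t).
$$

### C. Problem Formulation

For a cost $C$, the best long-run cost under the quotas is

$$
C^*=\min_q\sum_{\mathcal S}q_{\mathcal S}C(\mathcal S)\quad\text{s.t.}\quad\sum_{\mathcal S\ni k}q_{\mathcal S}\ge c_k\ \text{ for all }k,\tag{2}
$$

where $q$ ranges over distributions on sets of size $N$. The regret is

$$
R(T)=\mathbb E\sum_{t\le T}C(\mathcal S(t))-TC^*.
$$

For $\varepsilon\in[0,1]$, a policy is *$\varepsilon$-optimal* if $\limsup_T R(T)/T\le\varepsilon$. We set $1/0=\infty$.

Let $B^*(N,\varepsilon)$ be the infimum of all $B$ such that every instance with $N$ channels and cost $C_{\max}$ has an $\varepsilon$-optimal policy with backlog at most $B$. The policy may be randomized and may know the instance. Our goal is to determine $B^*(N,\varepsilon)$.

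## III. Scheduling with Mean Latencies

### A. Problem Reformulation

We first reduce the problem to one about finite blocks of rounds. This subsection applies to any cost with values in $[0,1]$. We use the following classical rounding fact (compare [9], [10]).

**Lemma 1.** *Let $x$ be a matrix with entries in $[0,1]$, with $K$ rows and finitely or countably many columns. There is a 0/1 matrix in which every entry, column sum and row prefix sum is the floor or ceiling of the corresponding quantity of $x$.*

*Proof:* The entries and row prefixes form one laminar family, and the columns form another. The constraint matrix is therefore totally unimodular, and $x$ is a feasible point. The countable case follows from König's lemma. ∎

For $C_{\rm sum}$, apply Lemma 1 with every column equal to the optimal marginals in (2). This gives a $0$-optimal policy with backlog at most $2$.

For general costs, apply Lemma 1 with every column equal to $(c_k)$. We obtain a *reference schedule* with at most $N$ clients per round, whose counts satisfy $|\bar z_k(t)-c_kt|<1$. This schedule is never played and only sets targets.

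A *frame* is a block of consecutive rounds $t+1,\dots,t+L$. Its *demands* are $n_k=\bar z_k(t+L)-\bar z_k(t)$. They satisfy

$$
0\le n_k\le\min\{L,\lfloor c_kL\rfloor+2\},\qquad \sum_kn_k\le NL.
$$

**Lemma 2.** *Every frame can be filled with sets of size $N$ so that each client $k$ appears at least $n_k$ times and the total cost is at most $LC^*+5K$.*

*Proof:* Take a basic optimal solution $q$ of (2), which has at most $K+1$ nonzero entries. Use each set $\mathcal S$ exactly $\lfloor Lq_{\mathcal S}\rfloor$ times. This leaves $r\le K$ rounds.

The vector $\sum_{\mathcal S}(Lq_{\mathcal S}-\lfloor Lq_{\mathcal S}\rfloor)\mathbf 1_{\mathcal S}$ has entries in $[0,r]$ and sum $Nr$. Round each entry up or down, preserving the sum. List the clients with these multiplicities, keeping copies adjacent, and deal the list cyclically to the $r$ rounds. Each round receives $N$ distinct clients. The cost is now at most $LC^*+K$, and client $k$ appears at least $\lfloor c_kL\rfloor$ times.

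At most $2K$ appearances are still missing. If client $k$ is below its demand, then some client $j$ is above its demand. If a round contains $j$ but not $k$, replace $j$ by $k$ there. Otherwise, take rounds $\mathcal S\ni j$ and $\mathcal S'\not\ni k$, so that $k\in\mathcal S$. Pick $l\in\mathcal S'\setminus\mathcal S$, replace $j$ by $l$ in $\mathcal S$, and replace $l$ by $k$ in $\mathcal S'$. Each such repair supplies one missing appearance and costs at most $2$. ∎

Let $\nu_k$ be the number of appearances of client $k$ in a frame of length $L$. The frame is *$\Delta$-even* if, for all $k$ and $s\le L$, the number of appearances of $k$ in its first $s$ rounds is within $\Delta$ of $s\nu_k/L$.

**Lemma 3.** *A concatenation of $\Delta$-even frames that meet their demands has backlog at most $2\Delta+2$.*

*Proof:* Let $Z_k$ and $\bar Z_k$ interpolate $z_k$ and $\bar z_k$ linearly between frame boundaries. Then $|z_k-Z_k|\le\Delta$ and $|\bar Z_k(t)-c_kt|<1$. Moreover, $Z_k-\bar Z_k$ is nondecreasing. Substituting these facts in (1) gives the claim. ∎

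### B. Proposed Algorithm

In the rest of this section the cost is $C_{\max}$. The algorithm rests on the following rearrangement theorem.

**Theorem 1.** *Consider any frame of length $L$.*

*(a) There is an $(8\log_2N+34)$-even frame with the same counts $\nu_k$ and no larger cost.*

*(b) If $L$ is a power of two and $p\ge0$ is an integer, there is a $(4p+5)$-even frame with the same counts and at most $1+2^{-p}$ times the cost.*

*Proof:* See Appendix A. ∎

The proof first regroups the clients so that, when the rounds are sorted by cost, each client occupies at most two intervals of rounds. It then chooses an order in which to play these rounds. A van der Corput order would give an error of $O(\log L)$. To remove the dependence on $L$ and $K$, we use the fact that only $N$ intervals cover any one round.

When the means are unknown, we combine this construction with the confidence bounds of [12]. Let $y_k(t-1)$ be the average latency observed from client $k$ before round $t$. Define

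$$
\underline\theta_k=\Big[y_k(t-1)-\sqrt{2\ln(t+1)/z_k(t-1)}\Big]^+,\tag{3}
$$

with $\underline\theta_k=0$ if $z_k(t-1)=0$.

**Algorithm 1 (frame-based client scheduling).** For $i=1,2,\dots$:

1. Open a frame of length $L_i=2^{\lfloor\log_2i\rfloor}$ at the current round $t$, and compute (3).
2. Fill the frame by Lemma 2, using $\underline\theta$ as the latencies.
3. Rearrange the frame by Theorem 1(a), again using $\underline\theta$.
4. Play the frame and record the observed latencies.

For rational data, each step takes polynomial time. The reference schedule can be generated as in [10]. The dual of (2) is separated by trying each client as the slowest member and adding the $N-1$ no slower clients with the largest multipliers.

### C. Upper Bounds on Backlog and Regret

**Theorem 2.** *For every instance, the following hold.*

*(a) Algorithm 1 has backlog at most $16\log_2N+70$. For every $T$, its regret satisfies*

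$$
R(T)\le25K\sqrt T+4\sqrt{2KT\ln(T+1)}.
$$

*(b) If the means are known and $\varepsilon>0$, there is an $\varepsilon$-optimal policy with backlog at most $8\lceil\log_2(1/\varepsilon)\rceil+12$.*

*Proof:* See Appendix B. ∎

For comparison, the regret bound stated in [1] has order $K\sqrt T+\sqrt{KNT\ln T}$, and the accompanying queue bound grows like $\sqrt T$. Theorem 2(a) removes the factor $\sqrt N$ from the regret, and its backlog does not depend on $T$, $K$ or the quotas. With always-available clients, there is thus no need to let the queues grow in order to obtain sublinear regret.

### D. Lower Bound on Backlog

**Theorem 3.** *For every $N$ there is an instance with deterministic latencies, $K\le2N$ and $\sum_kc_k\le N/2$ on which, for every $\varepsilon\in[0,1]$, every $\varepsilon$-optimal policy has mean backlog at least*

$$
\frac{\log_2\min\{N,1/\varepsilon\}}{4608}-1.
$$

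*Proof:* See Appendix C. ∎

Among the clients with positive quotas in this instance, faster ones have larger quotas. Optimal latency then forces their sets of service rounds to be essentially nested. Nested sets of many different densities cannot all be evenly spread in time, which is the phenomenon behind Schmidt's theorem [13]. Our proof adapts the test functions of Roth [14] and Halász [15]. The adaptation tolerates inexact nesting and bounds the mean backlog rather than only its maximum. We have not optimized the constants.

**Corollary 1.** *With universal constants, $B^*(N,\varepsilon)=\Theta(1+\log\min\{N,1/\varepsilon\})$.*

*Proof:* Combine Theorems 2 and 3 with the bound $B^*\ge1/2$. The latter follows from the first round of an instance with $K=2N$ and all quotas $1/2$. ∎

Hence the worst-case latency gap at backlog $B$ is $2^{-\Theta(B)}$ while $B$ is between a large constant and a small multiple of $\log N$. It is exactly zero once $B\ge16\log_2N+70$. The backlog of Algorithm 1 is order-optimal among all policies with sublinear regret.

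## IV. Scheduling with Random Latencies

We now use the cost $C_{\exp}$. The clients no longer have a ranking that determines the cost of a round, and Theorem 1 has no analogue.

**Theorem 4.** *For the cost $C_{\exp}$, the following hold.*

*(a) For every $N$ and $\varepsilon\in[0,1]$, there is an instance with independent latencies and $K\le2N+1$ on which any $\varepsilon$-optimal policy with backlog at most $B$ satisfies*

$$
B\ge\tfrac1{10}\min\{N^{1/2},\varepsilon^{-1/12}\}-1.
$$

*(b) For every $\varepsilon>0$, every instance with known distributions has an $\varepsilon$-optimal policy with backlog $O\big(\sqrt{N\ln(2K/\varepsilon)}\big)$.*

*Proof:* See Appendix D. ∎

Part (b) is a direct application of a known vector-balancing theorem. It shows that part (a) is tight up to a factor $O(\sqrt{\log N})$ when $\varepsilon\le N^{-6}$ and both $K$ and $1/\varepsilon$ are polynomial in $N$. Replacing random latencies by their means can therefore understate the required backlog exponentially.

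## V. Conclusions

For always-available clients and the benchmark of [1], optimal latency requires a fairness backlog of $\Theta(\log N)$ in the worst case. This backlog is unavoidable even without randomness, and it can be achieved while the latencies are being learned. A tolerance $\varepsilon$ replaces $N$ by $\min\{N,1/\varepsilon\}$. For the expected maximum of independent latencies, the required backlog is at least polynomial in these parameters. Its exact dependence on $\varepsilon$ remains open, as does the mean backlog required under random availability.

## Appendix A: Proof of Theorem 1

Write $(a,b]=\{a+1,\dots,b\}$. Label the clients so that $\theta_1\ge\dots\ge\theta_K$, and put $\theta_{K+1}=0$. Let $d_k$ be the number of rounds in the given frame that meet $\{1,\dots,k\}$. Then $d_1\le\dots\le d_K=L$, and the cost of the frame is

$$
\sum_k(\theta_k-\theta_{k+1})\,d_k.\tag{4}
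$$

An *assignment* gives each client $k$ a set of slots $E_k\subseteq(0,d_k]$ with $|E_k|=\nu_k$, such that every slot in $(0,L]$ has exactly $N$ clients. Sorting the given rounds by their smallest label produces an assignment. By (4), any assignment, played in any order, costs no more than the given frame.

### Regrouping

The following greedy argument is in the style of Ryser [16] and Sahni [17].

**Lemma 4.** *There is an assignment in which every $E_k$ is a union of at most two disjoint intervals.*

*Proof:* For $k=1,\dots,K$, give client $k$ the $\nu_k$ least loaded slots of $(0,d_k]$, breaking ties to the left.

We claim that the load stays nonincreasing from left to right. Suppose this holds before client $k$, and let $\ell$ be the largest load of a slot it takes. Within $(0,d_k]$, it takes all slots of load below $\ell$, which form a final segment. It also takes an initial segment of the run of load $\ell$. These are two intervals, and adding one to their loads preserves monotonicity.

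It remains to show that the result is an assignment. Take an assignment that agrees with the greedy choice for all clients before $k$, and let $\ell(\cdot)$ be the load from those clients. If it disagrees for $k$, it uses a slot $s$ that greedy omits, and it omits a slot $s'$ that greedy uses. Then $\ell(s')\le\ell(s)$.

Slot $s'$ holds $N-\ell(s')$ clients with labels above $k$, whereas slot $s$ holds only $N-\ell(s)-1$. So some client $l>k$ is in $s'$ but not in $s$. Swap $k$ and $l$ between these slots, which is allowed because $s\le d_k\le d_l$. Repeating this makes the assignment agree with greedy for $k$, and induction completes the proof. ∎

### Ordering

**Lemma 5.** *Suppose every slot of $(0,L]$ lies in at most $N$ members of a family of nonempty intervals. Then there is a permutation $\pi$ of $(0,L]$ such that every member $I$ and every $t\le L$ satisfy*

$$
\Big|\#\{s\le t:\pi(s)\in I\}-\frac{t|I|}{L}\Big|\le4\log_2N+17.
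$$

*Proof:* We build a binary tree in which each endpoint is cut soon after it is separated from its partner. We then route the rounds through the tree. The use of exponential weights resembles the reweighting method of Chazelle and Welzl [18].

*The tree.* The root is $(0,L]$, at depth $0$. A node $V=(a,b]$ with $b-a\ge2$ is cut at an integer $m$ with $a<m<b$. Its children are $V'=(a,m]$ and $V''=(m,b]$.

The endpoints of $I=(x,y]$ are $x$ and $y$. An endpoint is *inside* $V$ if it lies strictly between $a$ and $b$. Call $I$ *pending* at $V$ if exactly one of its endpoints is inside $V$. Its *age* at $V$ is the number of proper ancestors of $V$ at which it is pending. Put the weight $\lambda^{\rm age}$ on its inside endpoint, where $\lambda=2^{1/4}$. Let $W(V)$ be the total weight at $V$.

If $V$ has even depth and $W(V)>0$, cut it at a weighted median of these endpoints. At most half of the weight then lies strictly on each side of the cut. In all other cases, cut at $\lfloor(a+b)/2\rfloor$. Along any path, the node size shrinks to at most $2/3$ of its value every two steps.

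*Ages are small.* Consider an interval that is pending at a child of $V$. If it was pending at $V$, its weight has been multiplied by $\lambda$. Otherwise both its endpoints were inside $V$. In that case it has weight $1$ and contains the slot of the child next to the cut. Each child has at most $N$ intervals of this second kind.

An interval pending at the root contains slot $1$ or slot $L$, so $W\le2N$ there. Suppose $W\le8N$ at a node of even depth. Then its children have $W\le4\lambda N+N\le5.8N$, and its grandchildren have $W\le5.8\lambda N+N\le8N$.

Thus $W\le8N$ everywhere, and every age is at most $4\log_2N+12$. The nodes at which $I$ is pending with a given endpoint inside form a path, with ages $0,1,2,\dots$. So $I$ is pending at no more than $8\log_2N+26$ nodes.

*Routing.* Send tokens $1,\dots,L$ from the root, one at a time. After receiving $n_V$ tokens, node $V$ has sent $\lfloor n_V|V'|/|V|+1/2\rfloor$ of them to $V'$ and the rest to $V''$. This rule is consistent because the displayed count grows by $0$ or $1$ with each token. Each node eventually receives exactly $|V|$ tokens. Hence the leaf $\pi(s)$ reached by token $s$ defines a permutation.

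Stop after $t$ tokens. Put $\xi_V=n_{V'}-n_V|V'|/|V|$, so that $|\xi_V|\le1/2$, and put $p_V=|I\cap V|/|V|$. Then

$$
n_{V'}p_{V'}+n_{V''}p_{V''}-n_Vp_V=\xi_V(p_{V'}-p_{V''}).
$$

Summing over the internal nodes gives

$$
\#\{s\le t:\pi(s)\in I\}-\frac{t|I|}{L}=\sum_V\xi_V(p_{V'}-p_{V''}).\tag{5}
$$

We bound $\sum_V|p_{V'}-p_{V''}|$ by considering three kinds of node.

- A node with no endpoint of $I$ inside contributes $0$.
- A node at which $I$ is pending contributes at most $1$.
- The nodes with both endpoints inside, if any, form a path $V^0,\dots,V^h$ from the root. The last contributes at most $1$. For $i<h$, node $V^i$ contributes $|I|/|V^{i+1}|$, and these terms sum to at most $2\sum_{r\ge0}(2/3)^r=6$.

So (5) has absolute value at most $(8\log_2N+33)/2$. ∎

Every slot lies in exactly $N$ of the intervals from Lemma 4, and each client has at most two intervals. Playing slot $\pi(s)$ in round $s$ proves part (a).

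### Proof of part (b)

Let the *grid* consist of the integers in $[0,L]$ of the form $a2^j$, with integers $0\le a\le2^{p+1}$ and $j\ge0$. It contains $0$ and $L$. Each grid point has at most $p+1$ ones in binary. For an integer $d\in[0,L]$, the least grid point $d^+\ge d$ satisfies $d^+\le(1+2^{-p})d$.

Consecutive grid points divide the slots into cells. Take the assignment of Lemma 4, and let $x_{k,s}$ be the average of $\mathbf 1_{E_k}$ over the cell containing $s$. Every column of $x$ sums to $N$. Row $k$ sums to $\nu_k$ and is supported on $(0,d_k^+]$.

List the columns in bit-reversal (van der Corput) order. An aligned dyadic block $J$ is then visited exactly once every $L/|J|$ steps. Its discrepancy, in the sense of Lemma 5, is therefore less than $1$. For a grid point $e$, the prefix $(0,e]$ is a union of at most $p+1$ such blocks, so its discrepancy is at most $p+1$.

The function $\mathbf 1_{E_k}$ is a signed sum of at most four prefix indicators. Averaging over cells turns each of them into a convex combination of two grid-prefix indicators. Hence the first $t$ entries of the reordered row $k$ sum to within $4(p+1)$ of $t\nu_k/L$.

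Now apply Lemma 1. It preserves zeros, column sums and row totals, and it produces a $(4p+5)$-even frame. At most $d_k^+$ of its rounds meet $\{1,\dots,k\}$, so (4) gives the cost bound. ∎

## Appendix B: Proof of Theorem 2

The backlog bound in (a) follows from Theorem 1(a) and Lemma 3, whatever the estimates are.

Let $m$ be the number of frames opened by round $T$. Since $i/2<L_i\le i$, we have $m\le3\sqrt T$, and each of these frames has length at most $m$. An unfinished last frame contributes at most $m$ to the regret.

Suppose frame $i$ starts at round $t$, so that $t\ge i$. Call it *good* if every previously sampled client satisfies

$$
|y_k(t-1)-\theta_k|\le\sqrt{2\ln(t+1)/z_k(t-1)}.
$$

By Hoeffding's inequality and a union bound over clients and sample sizes, the frame is not good with probability at most $2Kt(t+1)^{-4}\le2Ki^{-3}$. Such frames contribute at most $\sum_i2Ki^{-2}\le4K$ in expectation.

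In a good frame $\underline\theta\le\theta$, so the value of (2) under $\underline\theta$ is at most $C^*$. By Lemma 2 and Theorem 1(a), the cost of the frame under $\underline\theta$ is at most $L_iC^*+5K$.

Charge each round of a complete good frame to a member $k$ with the largest true mean. The true cost of the round exceeds its cost under $\underline\theta$ by at most

$$
\theta_k-\underline\theta_k\le\min\big\{1,\,2\sqrt{2\ln(T+1)/z}\big\},
$$

where $z$ is the count of $k$ at the start of the frame. The $j$th round charged to $k$ has $z\ge j-m$. If $T_k$ rounds are charged to $k$, their excesses therefore total at most $m+4\sqrt{2T_k\ln(T+1)}$. Since $\sum_kT_k\le T$, the Cauchy–Schwarz inequality gives

$$
R(T)\le m+4K+5Km+Km+4\sqrt{2KT\ln(T+1)}.
$$

Together with $m\le3\sqrt T$, this proves (a).

For (b), run the algorithm with the true means, using Theorem 1(b) with $p=\lceil\log_2(1/\varepsilon)\rceil$. By Lemma 3, the backlog is at most $8p+12$. The cost of the first $T$ rounds is at most $(1+\varepsilon)(TC^*+5Km)+m$. As $C^*\le1$, the policy is $\varepsilon$-optimal. ∎

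## Appendix C: Proof of Theorem 3

### The instance

Let $n$ be the largest power of two not exceeding $N$. Take $n$ slow clients, indexed by $k=0,\dots,n-1$, with

$$
\theta_k=\frac{n-k}{n},\qquad c_k=\frac{k+1/2}{n}.
$$

Add $N$ clients with latency $0$ and quota $0$. Then $K=n+N<3n$ and $\sum_kc_k=n/2$. Below, sums over $k$ run over the slow clients.

Let $u(t)$ be the smallest index of a slow client in $\mathcal S(t)$, with $u(t)=n$ if there is none. Put $a_k(t)=\mathbf 1\{u(t)\le k\}$. Then

$$
a_k(t)\ge b_k(t),\qquad C_{\max}(\mathcal S(t))=\frac1n\sum_ka_k(t).
$$

It follows that $C^*\ge\frac1n\sum_kc_k$. For equality, draw $U$ uniformly from $[0,1]$, select the slow clients with $c_k\ge U$, and fill the remaining channels with zero-latency clients.

Define $Q_k(1)=0$ and $Q_k(t+1)=[Q_k(t)+c_k-a_k(t)]^+$. Then $0\le Q_k(t)\le D_k(t)$. Write

$$
Q_k(t+1)=Q_k(t)+c_k-a_k(t)+w_k(t),
$$

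where $w_k(t)\ge0$ is the *wasted service*. Summing over clients and rounds gives

$$
\frac1n\sum_k\sum_{t\le T}\mathbb Ew_k(t)=R(T)+\frac1n\sum_k\mathbb EQ_k(T+1).\tag{6}
$$

A nearly optimal policy with stable queues thus wastes little. The next lemma shows that a window with little waste must have long queues.

### A bound for one window

**Lemma 6.** *Let $h\ge1$ be an integer with $2^{h+2}\le n$, and let $M=2^h$. Consider rounds $t_0,\dots,t_0+M-1$ on any sample path, and let $W_k$ be the total waste of client $k$ in these rounds. Then*

$$
\frac1{nM}\sum_k\sum_{s=0}^{M-1}Q_k(t_0+s)\ \ge\ \frac h{768}-\Big(\frac54\Big)^h\frac1n\sum_kW_k.
$$

*Proof:* Work on the grid $\{0,\dots,n-1\}\times\{0,\dots,M-1\}$, and let $\langle f,g\rangle$ be the average of $fg$ over it. Put $Q(k,s)=Q_k(t_0+s)$. Then

$$
Q(k,s)=Q_k(t_0)+Z(k,s)+W(k,s),\tag{7}
$$

where $0\le W(k,s)\le W_k$ and

$$
Z(k,s)=c_ks-\sum_{r=0}^{M-1}\mathbf 1\{u(t_0+r)\le k\}\,\mathbf 1\{r<s\}.
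$$

For a dyadic interval $J$ of length at least $2$, let $H_J$ be $-1$ on its first half, $+1$ on its second half, and $0$ elsewhere. For a rectangle $P=J\times I$ of such intervals, let $H_P(k,s)=H_J(k)H_I(s)$.

Call $P$ *empty* if it contains none of the $M$ points $(u(t_0+r),r)$. On an empty rectangle, each term of the sum defining $Z$ is constant in at least one variable. Only $c_ks$ then correlates with $H_P$, and

$$
\sum_{k,s}H_P(k,s)Z(k,s)=\frac{|J|^2}{4n}\cdot\frac{|I|^2}{4}=\frac{|P|^2}{16n}.\tag{8}
$$

For $j=1,\dots,h$, tile the grid by the $2M$ dyadic rectangles with $|I|=2^j$ and $|J|=n/2^{j+1}$. Each has $n/2$ grid points, and at least half of them are empty. Let $f_j$ be the sum of $H_P$ over the empty ones. By (8),

$$
\langle Z,f_j\rangle\ge\frac1{64}.
$$

Next take $j_1<\dots<j_r$ with $r\ge2$. Tile the grid by the dyadic rectangles $P$ with $|I|=2^{j_1}$ and $|J|=n/2^{j_r+1}$. On such a rectangle, $f_{j_1}$ is a multiple of $H_I$, $f_{j_r}$ is a multiple of $H_J$, and the other factors are constant. The product is therefore $0$ or $\pm H_P$ on $P$, and it is nonzero only if $P$ is empty. By (8),

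$$
|\langle Z,f_{j_1}\cdots f_{j_r}\rangle|\le\frac{2^{j_1-j_r}}{32}.
$$

Consider the test function

$$
\Psi=1-\prod_{j=1}^h\Big(1-\frac{f_j}{4}\Big).
$$

Expand the product, and group the higher-order terms by $j_1$ and $g=j_r-j_1$. This yields

$$
\langle Z,\Psi\rangle\ge\frac h{256}-\frac h{32}\sum_{g\ge1}2^{-g}\cdot\frac1{16}\Big(\frac54\Big)^{g-1}
=\frac h{256}-\frac h{384}=\frac h{768}.
$$

For each fixed $k$, every term in the expansion of $\Psi$ sums to zero over $s$. So the term $Q_k(t_0)$ in (7) is orthogonal to $\Psi$. Also $-(5/4)^h\le\Psi\le1$, while $Q$ and $W$ are nonnegative. Hence

$$
\langle Q,1\rangle\ge\langle Q,\Psi\rangle=\langle Z,\Psi\rangle+\langle W,\Psi\rangle
\ge\frac h{768}-\Big(\frac54\Big)^h\frac1n\sum_kW_k.\qquad∎
$$

### Averaging over windows

Let an $\varepsilon$-optimal policy have finite mean backlog $\bar B$. Then $\sum_k\mathbb EQ_k(T+1)$ is bounded along some sequence $T\to\infty$. Apply Lemma 6 to $\lfloor T/M\rfloor$ disjoint windows, take expectations, and use (6) along this sequence. Since $K<3n$,

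$$
3\bar B\ge\frac h{768}-\Big(\frac52\Big)^h\varepsilon.
$$

Put $\Lambda=\min\{N,1/\varepsilon\}$ and $h=\lfloor\frac12\log_2\Lambda\rfloor-2$. If $h<1$, the claimed bound is negative and there is nothing to prove. Otherwise $2^{h+2}\le n$ and $(5/2)^h\varepsilon\le4^h/\Lambda\le1/16$. Substituting gives $\bar B\ge(\log_2\Lambda)/4608-1$. ∎

## Appendix D: Proof of Theorem 4

### Proof of part (a)

We design latencies whose cheapest sets are exactly the blocks of a Hadamard design. We then apply the standard spectral discrepancy bound for such designs [19].

Assume that the claimed bound is positive, since otherwise there is nothing to prove. Let $n$ be the largest power of two not exceeding $\min\{2N+2,(13\varepsilon)^{-1/6}\}$. Then $n\ge8$ and $n\ge\frac14\min\{N,\varepsilon^{-1/6}\}$. Put $N_0=n/2-1$.

Let $\chi_0=\mathbf 1,\chi_1,\dots,\chi_{n-1}$ be the rows of the Sylvester–Hadamard matrix. Its columns are indexed by $0,\dots,n-1$, and $\chi_j(0)=1$ for all $j$. The *core clients* are $1,\dots,n-1$, each with quota $N_0/(n-1)$. For $j\ge1$, define the *block*

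$$
\mathcal S_j=\{k\ge1:\chi_j(k)=1\}.
$$

Each block has $N_0$ clients, and each core client lies in $N_0$ blocks. Add $N-N_0$ *extra clients* with latency $0$ and quota $1$. The quotas sum to $N$, and $K=N+n/2\le2N+1$.

*Latencies.* Let $\alpha=4/n^2$. Divide $[0,1)$ into consecutive half-open intervals $X_1,\dots,X_{n-1}$ with

$$
|X_j|=\rho\,e^{\alpha N_0(n-1-j)},
$$

where $\rho$ normalizes the total length. The exponents are at most $2$, so $\rho\ge e^{-2}/n$. Give the core clients independent latencies with distribution functions

$$
F_k(x)=\exp\big(-\alpha[n-1-j+\mathbf 1\{k\notin\mathcal S_j\}]\big)\quad\text{for }x\in X_j,\qquad F_k(1)=1.
$$

These functions are nondecreasing, so they define distributions on $[0,1]$.

For a set $\mathcal S$ of $N_0$ core clients, let $g$ be $1$ on $\mathcal S\cup\{0\}$ and $-1$ elsewhere. Put $\hat g_j=\frac1n\sum_kg(k)\chi_j(k)$. Since $\hat g_0=0$, Fourier inversion at $0$ and Parseval's identity give

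$$
\sum_{j\ge1}\hat g_j=\sum_{j\ge1}\hat g_j^2=1.
$$

Moreover, $|\mathcal S\setminus\mathcal S_j|=n(1-\hat g_j)/4$. Therefore

$$
1-C_{\exp}(\mathcal S)=\int_0^1\prod_{k\in\mathcal S}F_k(x)\,dx
=\rho e^{-1/n}\sum_{r\ge0}\frac1{r!\,n^r}\sum_{j\ge1}\hat g_j^{\,r}.
$$

The terms with $r\le2$ do not depend on $\mathcal S$. For $r\ge3$ the inner sum is at most $1$, with equality for every block.

If $\mathcal S$ is not a block, then $\hat g_j\le1-4/n$ for all $j$, so $\sum_j\hat g_j^3\le1-4/n$. This is the estimate used in linearity testing [20]. Thus all blocks cost the same, and every other set costs more by at least

$$
\rho e^{-1/n}\cdot\frac1{6n^3}\cdot\frac4n\ge\frac1{13n^5}.
$$

Any feasible distribution in (2) always selects the extra clients. The uniform distribution on blocks meets the remaining quotas. Hence $C^*$ is the cost of a block.

*Backlog.* Consider an $\varepsilon$-optimal policy with backlog at most $B<\infty$. Call a round *regular* if it consists of a block and all the extra clients.

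The queue of an extra client never decreases, so at most $NB$ rounds omit an extra client. Every other irregular round costs at least $C^*+n^{-5}/13$. Since $\varepsilon\le n^{-6}/13$, the expected number of irregular rounds among the first $T$ is at most $T/n+o(T)$.

Define the waste of client $k$ in round $t$ as $D_k(t+1)-D_k(t)-c_k+b_k(t)\ge0$. Because the quotas sum to $N$, the total waste through round $T$ is $\sum_kD_k(T+1)\le KB$.

Divide the first $T$ rounds into $\lfloor2T/n\rfloor$ windows of length $n/2$. For large $T$, with positive probability, some window has only regular rounds and total waste below $1$. Fix such a window. Let $e_k$ be the number of appearances of core client $k$ in it, minus $c_kn/2$. The queue recursion gives $|e_k|\le B+1$.

Let $v_j$ be the number of uses of block $j$ in this window, minus $n/(2(n-1))$. Then $\sum_jv_j=0$. Since $1/2<n/(2(n-1))\le4/7$, we also have $|v_j|\ge3/7$. Now

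$$
e_k=\sum_{j\ge1}v_j\,\mathbf 1\{k\in\mathcal S_j\}=\frac12\sum_{j\ge1}v_j\chi_j(k),
$$

and the last expression vanishes at $k=0$. By orthogonality,

$$
\sum_{k=1}^{n-1}e_k^2=\frac n4\sum_jv_j^2\ge(n-1)\frac{9n}{196}.
$$

Hence $B+1\ge3\sqrt n/14\ge\frac1{10}\min\{N^{1/2},\varepsilon^{-1/12}\}$.

### Proof of part (b)

We use Banaszczyk's prefix-balancing theorem [21], in the form given by Chobanyan's reduction from orderings to signs [22]:

> If $L$ vectors in $\mathbb R^K$ have Euclidean norm at most $1$ and sum to zero, they can be ordered so that every partial sum has maximum norm $O(\sqrt{\ln(2KL)})$.

Take frames of length $L=\lceil5K/\varepsilon\rceil$ and fill them by Lemma 2. Their average cost is at most $C^*+\varepsilon$.

In each frame, the vectors $\mathbf 1_{\mathcal S(t)}-(\nu_k/L)_k$ sum to zero and have Euclidean norm at most $\sqrt{2N}$. The frame can therefore be reordered to be $O(\sqrt{N\ln(2KL)})$-even. Lemma 3 completes the proof. ∎
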